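# Shapley Value Estimation Based on Learned Player Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a game of $n$ players in which exchanging one player for another changes the utility by at most 1. Standard sampling estimates every Shapley value to within $\varepsilon$ from $\tilde O(n/\varepsilon^2)$ utility evaluations. We show that $\tilde O(n+K/\varepsilon^2)$ evaluations suffice, where $K\in[1,n]$ is an effective number of players that measures how differently the players behave. The algorithm sees only utility values and is not told $K$. It uses polylogarithmically many evaluations per player to learn which Shapley value differences can be sampled together with little noise. It then estimates those differences and applies the efficiency axiom. For polynomially small $\varepsilon\le1/\ln n$ and every $2\le K\le n$, the bound is optimal up to logarithmic factors. In contrast, for small $\varepsilon\ge n^{-1/2}$, every non-adaptive linear estimator needs $\Omega(n/\varepsilon^2)$ evaluations to reach root mean square error $\varepsilon$, even when $K\le4$.

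**Key words:** Shapley value; differential matrix; adaptive sampling; query complexity

## 1 Introduction

The Shapley value [18] is a standard way to credit data points, features and database facts for a joint result. When the utility is a black box, the values must be estimated. The main cost is then the number of utility evaluations, each of which may require training a model.

Pang, Pei, Xia, Li and Liu [16] estimate the *differential matrix* of pairwise differences between Shapley values, and recover the values from their known sum. An entry of this matrix can be sampled in two ways. *Pairing* evaluates two coalitions that differ by one exchange. Much of their fluctuation cancels, but the sample serves one entry. *Reuse* lets each of many independent coalitions update many entries, but gives up the cancellation. Pang et al. adopt reuse.

We ask how much differences can save when pairing and reuse are combined. We study *swap-bounded* games, in which exchanging one player for another changes the utility by at most 1. After scaling, these include the utilities of uniformly stable learners [3]. In the worst case, either method alone takes about $n/\varepsilon^2$ evaluations to reach error $\varepsilon$ per player. The next example shows room for a large gain.

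**Example 1.1.** Give the players the scores $1/n,2/n,\dots,1$ in an unknown order. Let the utility of a coalition be an unknown 1-Lipschitz function of its total score. The utilities of two independent coalitions of size $n/2$ can typically differ by order $\sqrt n$.

Now match players with adjacent scores, draw a coalition, and exchange each matched pair with probability $1/2$. The mean squared change in utility is at most $1/n$. These two evaluations give a sample for all $n/2$ matched entries, so pairing and reuse work together. With a random matching, the typical change can again be of order $\sqrt n$. □

The difficulty is to find good matchings in a game that has no scores and no exact symmetries. Two players may act identically on almost all coalitions and very differently on the rest. Exposing this by testing players one at a time is too expensive. We overcome the difficulty for every swap-bounded game. Our contributions are as follows.

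- We define the *effective number of players* $K(U)\in[1,n]$. It is constant when the players are totally ordered by strength. It is $O(n^{1-2/D})$ when the utility is Lipschitz in $D\ge2$ hidden features of the players (Proposition 4.2).
- We estimate all Shapley values and all their differences to within $\varepsilon$ from $\tilde O(n+K(U)/\varepsilon^2)$ evaluations, with no information about the players (Theorem 6.1).
- We prove a matching lower bound, up to logarithms, for $n^{-c}\le\varepsilon\le1/\ln n$ (Theorem 6.2). For $\varepsilon\ge n^{-1/2}$ we also prove a lower bound for each individual metric on the players (Theorem 6.3).
- We show that non-adaptive linear estimators cannot obtain this gain. At $\varepsilon=n^{-1/2}$ and $K\le4$ they need $\Omega(n^2)$ evaluations, while our algorithm needs $\tilde O(n)$ (Theorem 6.4).

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 reduces estimation to finding matchings, and Section 5 finds them. Section 6 states the upper and lower bounds, and Section 7 concludes. All proofs are in the appendix.

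## 2 Related Work

Permutation sampling [4] averages marginal contributions. Later estimators reuse each utility for many players [11, 12, 22] or fit a regression [7, 14, 15]. For $|U|\le C$, Li, Yu and Low [13] obtain Euclidean error $\varepsilon'$ from $O(nC^2\varepsilon'^{-2}\log(1/\delta))$ evaluations. Guarantees of this kind depend on the magnitude of the utility, or of its residual after a surrogate is fitted. In Example 1.1 both the utility and its non-additive part can have order $\sqrt n$. Bayesian designs choose coalitions sequentially under a model of the game [17]. Exact rules and matching lower bounds are known for bounded interaction order [21].

Similarity between players has been exploited when it is supplied in advance. Ueda et al. [20] use known player types. Ghorbani, Kim and Zou [8] interpolate distributional Shapley values in a known metric. Sampling differences along a known hierarchy is the multilevel method for parametric integration [9], and is related to spanning trees of low crossing number [5].

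The closest works are [11, 16]. Jia et al. [11] estimate differences by group testing and then use efficiency. Pang et al. [16] provide the identities and the sampling distribution that we use. They compare the full matrix with its first row when both are computed from the same samples. We instead learn a spanning tree of entries and design the samples for that tree.

Our main new step is to learn the hierarchy from $\tilde O(n)$ evaluations. It borrows precision sampling from streaming algorithms [1] and random ball carving from metric embeddings [2]. The lower bounds use the Gaussian conditioning method of information-based complexity [19].

## 3 Preliminaries

### 3.1 The Shapley Value and the Differential Matrix

Let $\mathcal N=\{1,\dots,n\}$ with $n\ge4$, and let $U$ be a real function on coalitions. Write $S+i$ for $S\cup\{i\}$, and $x_i$ for the indicator of $i\in S$. The game is **swap-bounded** if $|U(S+i)-U(S+j)|\le1$ whenever $i,j\notin S$.

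The Shapley value $SV_i$ is the expected marginal contribution of $i$ to its predecessors in a uniformly random order. Put $\Delta_{ij}=SV_i-SV_j$. By Theorems 5.1 and 4.3 of [16],

$$\Delta_{ij}=\mathbb E\,[U(S+i)-U(S+j)],\tag{1}$$

$$SV_i=\frac{U(\mathcal N)-U(\emptyset)}n+\frac1n\sum_j\Delta_{ij}.\tag{2}$$

In (1), $|S|$ is uniform on $\{0,\dots,n-2\}$, and $S$ is a uniform subset of $\mathcal N\setminus\{i,j\}$ of that size.

Let $H=\sum_{k<n}1/k$. Following [16], let $\mu$ choose a size $k\in\{1,\dots,n-1\}$ with probability $n/(2Hk(n-k))$, and then a uniform coalition of that size. A coalition of size $k$ has mass $1/\big(2H(n-1)\binom{n-2}{k-1}\big)$, so (1) becomes

$$\Delta_{ij}=2H\,\mathbb E_\mu[U(S)(x_i-x_j)].\tag{3}$$

We write $\|f\|^2=\mathbb E_\mu f(S)^2$, and $(ij)$ for the transposition of $i$ and $j$.

Fix a failure probability $\delta\le1/2$ and put $\lambda=\lceil C_0\ln(n/\delta)\rceil$, where $C_0$ is a sufficiently large absolute constant. In particular, $\lambda\ge2(\log_2n+1)\ge H$. The notation $\tilde O$ hides powers of $\lambda$.

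### 3.2 Two Standard Tools

**Median of means.** Suppose $\mathbb E\xi^2\le v$. Take $8\lambda+1$ independent averages of $\lceil4v/a^2\rceil$ copies of $\xi$. Their median is within $a$ of $\mathbb E\xi$, except with probability $e^{-\lambda}$. This follows from the inequalities of Chebyshev and Hoeffding [10].

**The Poincaré inequality for subsets** [6]. For a function $g$ of a uniform subset of fixed size of a nonempty set $Y$,

$$\operatorname{Var}g\le\frac1{2|Y|}\sum_{\{i,j\}\subseteq Y}\mathbb E\,(g-g\circ(ij))^2.\tag{4}$$

For a function of independent subsets of disjoint sets, the variance is at most the sum of the corresponding right-hand sides.

## 4 Shapley Values from a Few Matchings

### 4.1 Intuition

Suppose that a single exchange changes the utility by about $r$ in root mean square. Making $k$ disjoint exchanges at random then produces variance at most about $kr^2$, and gives a sample for all $k$ entries. If the players form $k$ clusters of diameter $r$, about $k$ entries are needed to link the clusters to those of the next coarser scale. The cost should therefore be governed by the largest value of $kr^2$ over all scales.

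### 4.2 The Effective Number of Players

**Definition 4.1.** The **swap distance** of a game $f$ is $d_f(i,j)=\|f-f\circ(ij)\|$. Let $\mathrm{cov}_f(r)$ be the least number of parts in a partition of $\mathcal N$ whose parts have $d_f$-diameter at most $r$. Define

$$\kappa(f)=\sup_{r>0}r^2(\mathrm{cov}_f(r)-1),\qquad K(U)=1+\inf_f\big(\kappa(f)+\|U-f\|^2\big).$$

We call $K(U)$ the **effective number of players**. □

The quantity $H\,d_U(i,j)^2$ is the second moment of the paired sample in (1). The infimum allows a part of $U$ with small norm to have no structure at all.

**Proposition 4.2.** *Let $U$ be swap-bounded.*

1. *$K(U)\le\min\{n,1+\sigma^2\}$, where $\sigma^2=\mathbb E_\mu\operatorname{Var}(U(S)\mid|S|)$.*
2. *If the players form $t$ classes of interchangeable players, then $K(U)\le t$.*
3. *Write $i\succeq j$ if $U(S+i)\ge U(S+j)$ for all $S$ avoiding $i,j$. If $t$ chains of this relation cover the players, then $K(U)\le1+2t$.*
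4. *Suppose $d_U(i,j)\le\|z_i-z_j\|_\infty$ for some points $z_i\in[0,1]^D$. Then $K(U)\le2$ if $D=1$, and $K(U)\le1+4n^{1-2/D}$ if $D\ge2$.*

*If the hypothesis of part 2, 3 or 4 holds for a swap-bounded game $f$ instead, the bound holds with $\|U-f\|^2$ added.*

After scaling, the voting and airport games used in [16] satisfy part 3 with $t=1$.

### 4.3 From Matchings to Shapley Values

For a matching $M$ on the players, let $\tau_M$ exchange each matched pair independently with probability $1/2$. Define the **noise** of $M$ as

$$\nu(M)=\mathbb E\,(U(S)-U(\tau_MS))^2,\qquad S\sim\mu.$$

**Lemma 4.3.** *For each $\{i,j\}\in M$, the variable*

$$\xi_{ij}=2H\,(U(S)-U(\tau_MS))(x_i-x_j)$$

*has mean $\Delta_{ij}$ and second moment at most $4H^2\nu(M)$. Moreover, for every game $V$,*

$$\nu(M)\le4\|U-V\|^2+\sum_{\{i,j\}\in M}d_V(i,j)^2.\tag{5}$$

> **Algorithm 1: Estimation along a tree**
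>
> **Input:** a rooted spanning tree of depth at most $D$, split into $L$ matchings, and a noise bound $v$.
>
> 1. For each matching $M$, draw independent copies of $(S,\tau_M)$. Use them to estimate $\Delta_{ij}$ for all $\{i,j\}\in M$ by median of means, with accuracy $\varepsilon/(2D)$.
> 2. Add the estimates along the path from $i$ to the root, obtaining $u_i$.
> 3. Return $\widehat\Delta_{ij}=u_i-u_j$ and the values $\widehat{SV}_i$ given by (2).

**Theorem 4.4.** *Algorithm 1 makes $O(\lambda L(1+D^2H^2v/\varepsilon^2))$ evaluations, and its output satisfies efficiency. If every matching has noise at most $v$, then all $\widehat\Delta_{ij}$ and $\widehat{SV}_i$ have error at most $\varepsilon$, except with probability $ne^{-\lambda}$.*

## 5 Learning the Matchings

We refine a partition of the players in rounds. Once the players within each cell are known to be similar, many of them can be exchanged in one evaluation without much noise. Each evaluation then gives information about many players, which pays for the finer resolution of the next round.

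Simultaneous exchanges need not have additive effects, so they do not reveal $d_U$ itself. They reveal a smoothed distance, and by (5) this is enough.

### 5.1 Blurred Coalitions

Fix a set $X\subseteq\mathcal N$, a partition $\mathcal P$ of $X$ into cells, and a rate $0<q\le1/2$. For $S\sim\mu$, let $A=S$ if $|S|\le n/2$, and $A=\mathcal N\setminus S$ otherwise. Hide each member of $A\cap X$ independently with probability $q$. The **view** is

$$W=\big(|S|,\ A_0,\ (h_C)_{C\in\mathcal P}\big),$$

where $A_0$ is the visible part of $A$, and $h_C$ is the number of hidden players in cell $C$.

Given $W$, the hidden sets are independent uniform $h_C$-subsets of the sets $C\setminus A_0$. We can therefore sample $S$ given $W$. A player $i\in C\setminus A_0$ belongs to $A$ with conditional probability $\pi_i=h_C/|C\setminus A_0|$.

**Definition 5.1.** For a game $g$, put $F_g(W)=\mathbb E[g(S)\mid W]$. The **signature** of $i\in X$ is

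$$G^g_i(W)=\sqrt{\pi_i}\,\big(\mathbb E[g(S)\mid W,\,i\in A]-F_g(W)\big),$$

taken to be zero if $i\in A_0$ or $\pi_i=0$. For $i,j$ in one cell, the **blurred distance** $b_g(i,j)$ is given by

$$b_g(i,j)^2=\mathbb E\,\big(F_g(W)-F_g((ij)W)\big)^2.\qquad\square$$

**Lemma 5.2.** *Let $i,j$ be distinct players in one cell, and put $\bar g(S)=\mathbb E[F_g(W)\mid S]$.*

1. *$d_{\bar g}(i,j)\le b_g(i,j)\le d_g(i,j)$, and $\max|\bar g-\bar g\circ(ij)|\le\max|g-g\circ(ij)|$.*
2. *$b_g(i,j)^2=\frac{2(1-q)}q\,\mathbb E\big[\mathbf 1\{i,j\notin A_0\}(G^g_i-G^g_j)^2\big]$.*
3. *$\sum_{k\in X}(G^g_k)^2\le\operatorname{Var}(g\mid W)$.*
4. *Suppose that every transposition within a cell changes $g$ by at most 1 pointwise and by at most $\rho$ in norm. Then $\mathbb E\operatorname{Var}(g\mid W)\le\lambda q|X|\rho^2+1$.*

Part 2 expresses all pairwise distances through one number per player. The next lemma estimates these numbers from shared evaluations.

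**Lemma 5.3.** *Let $U$ be swap-bounded. Given a view $W$ and $a\in(0,1]$, one can estimate all $G_i^U(W)$ to within $a$, except with probability $(n+3)e^{-\lambda}$. The expected number of evaluations is $O(\lambda^2(1+\operatorname{Var}(U\mid W))/a^2)$. The variance need not be known.*

### 5.2 Testing All Pairs at Once

Two signatures may differ slightly on most views, or greatly on a few. We cover both cases by examining a few views precisely and many views coarsely.

> **Algorithm 2: Pair test**
>
> **Input:** $X,\mathcal P,q$, a threshold $\theta$, and a variance bound $v\ge1$. Put $\alpha=20q\theta^2$.
>
> 1. Run $8\lambda+1$ independent trials. In each trial, for $t=1,\dots,\lfloor4/\alpha\rfloor$:
>    - Draw a fresh view and estimate its signatures to within $\frac14\sqrt{\alpha t}$ by Lemma 5.3.
>    - Flag each pair $i,j\notin A_0$ in a common cell with $|\widehat G_i-\widehat G_j|>\frac32\sqrt{\alpha t}$.
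> 2. Cut a trial short if it reaches $C_1\lambda^3v/\alpha$ evaluations, where $C_1$ is a large absolute constant.
> 3. Return the graph on $X$ that joins two players if they share a cell and were flagged in fewer than half of the trials.

**Theorem 5.4.** *Let $U$ be swap-bounded and $e^{-\lambda/4}\le q\theta^2\le1/5$. Algorithm 2 makes $O(\lambda^4v/(q\theta^2))$ evaluations. Suppose also that $\mathbb E\operatorname{Var}(U\mid W)\le v$. Then, except with probability $n^2e^{-\lambda}$, the graph contains every pair in a common cell with $b_U\le\theta$, and no pair with $b_U>30\theta$.*

### 5.3 Building the Tree

In each round we double $q$ and halve $\theta^2$, so all rounds have the same budget. A parameter $w$ serves as a guess for $K(U)$, up to logarithms. Players left in small cells are postponed to a later attempt. Put

$$p=\frac1{32\lambda^2},\qquad\eta=\frac1{6000\lambda^3}.$$

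> **Algorithm 3: Attempt$(X,w)$**
>
> 1. Let $J\ge0$ be the least integer with $w2^J>|X|/2$. Put $\mathcal P_0=\{X\}$.
> 2. For $l=0,\dots,J-1$:
>    - Run Algorithm 2 with $\mathcal P_l$, $q_l=w2^l/|X|$, $\theta_l=\eta2^{-l/2}$ and $v=2\lambda^3w$.
>    - While the graph has vertices, choose one and draw an integer radius $R\ge0$ with $\Pr(R\ge r)=(1-p)^r$. Remove the ball of radius $R$ around that vertex in the remaining graph. The removed balls form $\mathcal P_{l+1}$.
> 3. A player *survives* if, for every $l<J$, it lies in one of the $w2^l$ largest cells of $\mathcal P_{l+1}$. If fewer than $|X|/2$ players survive, report failure.
> 4. Restrict all partitions to the survivors, and let $\mathcal P_{J+1}$ consist of singletons. Call the least player of a cell its *leader*.
> 5. For $0\le l\le J$ and $C\in\mathcal P_l$, join the leaders of the cells of $\mathcal P_{l+1}$ inside $C$ by a balanced binary tree rooted at the leader of $C$. These *level-$l$ edges* form a forest of maximum degree at most three. Split them into three matchings.

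> **Algorithm 4: Learning a tree**
>
> 1. Put $X=\mathcal N$ and $w=1$.
> 2. While $X\ne\emptyset$, run Attempt$(X,w)$ up to $\lambda$ times. At the first success, keep its tree and remove its survivors from $X$. If all $\lambda$ attempts fail, double $w$.
> 3. Join the root of each later tree to the root of the first, treating each such edge as its own matching. Return the tree, the matchings and $w$.

**Theorem 5.5.** *Let $U$ be swap-bounded. Algorithm 4 makes $O(\lambda^{16}n)$ evaluations. It returns a spanning tree of depth at most $\lambda^2$, split into at most $\lambda^2$ matchings. With probability at least $1-\delta/2$, every matching has noise at most $9\lambda^3w$, and $w=O(\lambda^8K(U))$.*

The learning stage does not depend on $\varepsilon$.

## 6 Theoretical Analysis

Our estimator runs Algorithm 4 and then Algorithm 1 with $v=9\lambda^3w$.

**Theorem 6.1 (Main theorem).** *Let $U$ be any swap-bounded game and $0<\varepsilon\le1$. The estimator is given only $n,\varepsilon,\delta$ and access to utility values. Its output satisfies efficiency. With probability at least $1-\delta$,*

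$$\max_i|\widehat{SV}_i-SV_i|\le\varepsilon,\qquad\max_{i,j}|\widehat\Delta_{ij}-\Delta_{ij}|\le\varepsilon,$$

*the number of evaluations is*

$$O\!\left(\Big(n+\frac{K(U)}{\varepsilon^2}\Big)\log^{20}\frac n\delta\right),$$

*and the remaining work is $\tilde O(n^3+nK(U)/\varepsilon^2)$ arithmetic operations.*

For the lower bounds, say that an algorithm *solves* a class of games with $m$ evaluations if, on every game in the class, it makes at most $m$ evaluations and has maximum error at most $\varepsilon$ with probability at least $2/3$. It may be adaptive, randomized and nonlinear.

**Theorem 6.2 (Optimality).** *Fix $c>0$. Let $n$ be sufficiently large, $2\le K\le n$ and $n^{-c}\le\varepsilon\le1/\ln n$. Solving the swap-bounded games with $K(U)\le K$ requires*

$$\Omega_c\!\left(n+\frac K{\varepsilon^2\log^7n}\right)$$

*evaluations.*

Covering numbers also give a lower bound for each fixed geometry. Let $\varrho$ be a metric on $\mathcal N$ of diameter at most 1, and define $\kappa(\varrho)$ as in Definition 4.1. Let $\mathcal G(\varrho)$ be the class of games with $|U(S+i)-U(S+j)|\le\varrho(i,j)$ whenever $i,j\notin S$. These games have $K(U)\le1+\kappa(\varrho)$.

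**Theorem 6.3 (Every geometry).** *There is an absolute constant $c_1>0$ such that, for every such $\varrho$ and every $\varepsilon\ge n^{-1/2}$, solving $\mathcal G(\varrho)$ requires at least $c_1\kappa(\varrho)/(\varepsilon^2\ln n)-n$ evaluations. This holds even if $\varrho$ is known.*

In this range, our estimator thus matches the best algorithm designed for $\varrho$, up to an additive $n$ and logarithmic factors, for all $\varrho$ at once.

**Comparison with existing estimators.** Call an estimator *non-adaptive linear* if its random seed determines both the coalitions it evaluates and a linear map from their utilities to its output. Examples are permutation sampling, the estimators of [12, 22] with fixed allocations, KernelSHAP without regularization, Leverage SHAP, and Algorithms 1, 2, 4 and 5 of [16].

**Theorem 6.4 (Separation).** *For every non-adaptive linear estimator with $m\le n(n-1)/10$ evaluations, there is a swap-bounded game with $K(U)\le4$ on which*

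$$\frac1n\sum_i\mathbb E\,(\widehat{SV}_i-SV_i)^2\ge\frac1{320(1+5m/n)}.$$

For $n^{-1/2}\le\varepsilon\le1/30$, such estimators need $\Omega(n/\varepsilon^2)$ evaluations to reach mean squared error $\varepsilon^2$. On the same games, our estimator reaches mean squared error $O(\varepsilon^2)$ from $\tilde O(n)$ evaluations. To see this, take $\delta=\varepsilon^2$, stop at the budget of Theorem 6.1, and truncate each output to within 1 of the equal share.

**Limitations.** The bound on a single exchange must be known, and it must hold for all coalition sizes. Our constants and logarithmic powers are too large for direct use, and we report no experiments. The lower bounds concern classes of games, so they do not say that every individual game is hard.

## 7 Conclusion

For swap-bounded games, estimating differences can save a factor of nearly $n$ over every non-adaptive linear estimator. The saving comes from learning a tree of entries whose samples can be both paired and reused. The resulting cost, $\tilde O(n+K/\varepsilon^2)$, is optimal up to logarithms in the range of Theorem 6.2. A version with practical constants remains to be found.

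## A Proofs of the Upper Bounds

### A.1 Proof of Proposition 4.2

Since $d_U\le1$, only radii $r<1$ matter in $\kappa(U)$.

Taking $f=U$ gives $K(U)\le n$, and gives $K(U)\le t$ in part 2. Taking $f(S)=\mathbb E[U\mid|S|]$, for which $\kappa(f)=0$, gives $K(U)\le1+\sigma^2$.

In part 3, if $i\succeq j$, the sample in (1) lies in $[0,1]$. Hence $d_U(i,j)^2\le\Delta_{ij}$. All Shapley values lie in an interval of length 1. Cutting each chain according to Shapley value gives $\mathrm{cov}_U(r)\le t\lceil r^{-2}\rceil$, so $\kappa(U)\le2t$.

In part 4, a grid gives $\mathrm{cov}_U(r)\le\lceil1/r\rceil^D$. For $D=1$ this yields $\kappa(U)\le1$. For $D\ge2$,

$$\mathrm{cov}_U(r)\le\min\{n,(2/r)^D\}\le n^{1-2/D}(2/r)^2.$$

The arguments for parts 2–4 bound $\kappa$ itself, which proves the last assertion. □

### A.2 Proof of Lemma 4.3

Let $\Pi g(S)=\mathbb E_{\tau_M}g(\tau_MS)$. For $\{i,j\}\in M$, the function $\Pi U$ is invariant under $(ij)$, so $\mathbb E_\mu[\Pi U(S)(x_i-x_j)]=0$. Now (3) gives the mean of $\xi_{ij}$. The second moment bound follows from $|x_i-x_j|\le1$.

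The operator $\Pi$ is the product of the commuting orthogonal projections $\Pi_{ij}g=(g+g\circ(ij))/2$. Hence $\nu(M)=2\|U-\Pi U\|^2$, and

$$\|V-\Pi V\|^2\le\sum_{\{i,j\}\in M}\|V-\Pi_{ij}V\|^2=\tfrac14\sum_{\{i,j\}\in M}d_V(i,j)^2.$$

Combining these with $\|U-\Pi U\|\le\|U-V\|+\|V-\Pi V\|$ proves (5). □

### A.3 Proof of Theorem 4.4

Lemma 4.3 and median of means give the evaluation count. A union bound shows that all $n-1$ edge errors are at most $\varepsilon/(2D)$, except with probability $ne^{-\lambda}$. On this event each $u_i$ is within $\varepsilon/2$ of $\Delta_{i,\mathrm{root}}$. Hence every $\widehat\Delta_{ij}$ has error at most $\varepsilon$, and by (2) so does every $\widehat{SV}_i$. Efficiency holds because $\widehat\Delta$ is antisymmetric. □

### A.4 Proof of Lemma 5.2

**Part 1.** The joint law of $(S,W)$ is invariant under permutations within cells. Both conditional expectations therefore commute with $(ij)$. Both are contractions in $L^2$ and in the maximum norm.

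**Part 2.** The transposition fixes a view unless exactly one of $i,j$ is visible. By symmetry, $b_g(i,j)^2$ is twice the contribution of the views $W'$ in which $i$ is visible and $j$ is not.

Let $C$ be the common cell. Hiding $i$ maps these views bijectively to the views $W$ with $i,j\notin A_0$ and $h_C\ge1$. The coalitions compatible with $W'$ are exactly those compatible with $W$ that have $i\in A$. A compatible pair $(S,W)$ has probability $\mu(S)\,q^{|A\setminus A_0|}(1-q)^{|A_0\cap X|}$. It follows that

$$\Pr(W')=\frac{1-q}q\,\pi_i\Pr(W),\qquad F_g(W')=\mathbb E[g\mid W,\,i\in A].$$

Likewise, $F_g((ij)W')=\mathbb E[g\mid W,\,j\in A]$. Since $\pi_i=\pi_j$, summing over $W$ proves the identity.

**Part 3.** Condition on $W$. For $k\notin A_0$ with $\pi_k>0$, put $Y_k=\mathbf 1\{k\in A\}/\sqrt{\pi_k}$. Then $G^g_k=\operatorname{Cov}(g,Y_k)$.

Different cells are independent. In a cell with $s=|C\setminus A_0|\ge2$ and $h_C\ge1$, the covariance matrix of the $Y_k$ is

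$$\frac{s-h_C}{s-1}\Big(I-\frac1s\mathbf 1\mathbf 1^{\top}\Big)\preceq I.$$

If $s=1$, it is zero. Thus $\sum_ku_kY_k$ has variance at most 1 for every unit vector $u$. Cauchy–Schwarz gives $(\sum_ku_kG^g_k)^2\le\operatorname{Var}(g\mid W)$, and we maximize over $u$.

**Part 4.** Apply (4) to the hidden sets, given $W$. A pair contributes only if exactly one of its members is in $A$ and that member is hidden. Given $S$, the member is hidden with probability $q$. For a contributing pair, $|C\setminus A_0|\ge s_C$, where $s_C=\max\{1,|C\setminus A|\}$. Hence

$$\mathbb E\operatorname{Var}(g\mid W)\le\frac q2\sum_C\mathbb E\Big[\frac1{s_C}\sum_{\{i,j\}\subseteq C}(g-g\circ(ij))^2\Big].$$

The event $s_C\ge|C|/\lambda$ contributes at most $\lambda q|C|\rho^2$ for cell $C$.

Its complement requires $|C|>\lambda$ and $|C\setminus A|<|C|/4$. Given its size, $A$ is a uniform set of at most $n/2$ players. Hoeffding's inequality for sampling without replacement therefore bounds the probability of the complement by $e^{-|C|/8}\le e^{-\lambda/8}$.

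The expression in brackets is always at most $|C|$, since it has at most $|C\cap A|\,|C\setminus A|$ nonzero terms. The complements thus contribute at most $ne^{-\lambda/8}\le1$ in total. □

### A.5 Proof of Lemma 5.3

All draws are conditional on $W$. Write $Z=U(S)$ and $\sigma^2=\operatorname{Var}Z$.

For $i\notin A_0$ with $\pi_i>0$, define $S^i$ as follows. If $i\in A$, put $S^i=S$. Otherwise exchange $i$ with a uniform hidden member of its cell. By symmetry, $S^i$ has the law of $S$ given $i\in A$. Moreover, $|U(S^i)-U(S)|\le1$.

The procedure has three stages, each with fresh samples.

*Stage 1: choose a range.* Draw $m_1=\lceil4\lambda/a\rceil$ values of $Z$, with minimum $z_-$ and maximum $z_+$. The mass of $Z$ below $z_-$ exceeds $a/4$ with probability at most $(1-a/4)^{m_1}\le e^{-\lambda}$. The same holds above $z_+$.

Let $\bar Z(S)$ be $U(S)$ clipped to $[z_--1,z_++1]$, and let $B$ be the length of this interval. Then $\mathbb EB^2\le4m_1\sigma^2+8$.

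The part removed by clipping is a 1-Lipschitz function of the utility. It vanishes at both $S$ and $S^i$ whenever $U(S)\in[z_-,z_+]$. So if both tails have mass at most $a/4$, clipping changes $\mathbb E[U(S^i)-U(S)]$ by at most $a/2$.

*Stage 2: bound the variance.* For independent $S,S'$, let

$$v_*=1+\mathbb E(\bar Z(S)-\bar Z(S'))^2\le1+2\sigma^2.$$

Let $\hat v$ be the average of $\lceil8\lambda(1+B^2)\rceil$ copies of $1+(\bar Z(S)-\bar Z(S'))^2$. These copies lie in $[1,1+B^2]$. The multiplicative Chernoff bound gives $\hat v\ge v_*/2$, except with probability $e^{-\lambda}$.

*Stage 3: estimate.* Consider

$$\zeta_i=(\bar Z(S)-\bar Z(S'))\,\frac{\mathbf 1\{i\in A\}}{\sqrt{\pi_i}},$$

where $A$ is the set associated with $S$. By Stage 1, its mean is within $a/2$ of $G_i^U$. Its second moment is

$$\mathbb E(\bar Z(S^i)-\bar Z(S'))^2\le2v_*\le4\hat v.$$

Apply median of means with accuracy $a/2$, using the same pairs $(S,S')$ for all $i$.

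The total failure probability is at most $(n+3)e^{-\lambda}$. The expected costs of the three stages are $O(\lambda/a)$, $O(\lambda^2(1+\sigma^2)/a)$ and $O(\lambda(1+\sigma^2)/a^2)$. □

### A.6 Proof of Theorem 5.4

The cutoff gives the evaluation bound. By Lemma 5.3, the expected cost of a trial without the cutoff is

$$\sum_{t\le4/\alpha}O\!\left(\frac{\lambda^2v}{\alpha t}\right)=O(\lambda^3v/\alpha).$$

For large $C_1$, a trial is therefore cut short with probability at most $1/20$. Some signature estimate in it fails with probability at most $(4/\alpha)(n+3)e^{-\lambda}\le1/20$.

Fix $i,j$ in one cell and put $Y=\mathbf 1\{i,j\notin A_0\}(G^U_i-G^U_j)^2$. The coupling in A.5 gives $|G_i^U|\le1$, so $Y\le4$. By Lemma 5.2(2),

$$\tfrac12q\,b_U(i,j)^2\le\mathbb EY\le q\,b_U(i,j)^2.$$

With accurate estimates, view $t$ does not flag the pair if $Y\le\alpha t$, and does flag it if $Y>4\alpha t$.

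If $b_U(i,j)\le\theta$, the probability that some view has $Y>\alpha t$ is at most

$$\sum_{t\ge1}\Pr(Y>\alpha t)\le\mathbb EY/\alpha\le1/20.$$

If $b_U(i,j)>30\theta$, then

$$\sum_{t\ge1}\Pr(Y>4\alpha t)\ge\frac{\mathbb EY}{4\alpha}-1\ge4.$$

Terms with $t>4/\alpha$ vanish. The views are independent, so the probability that none has $Y>4\alpha t$ is at most $e^{-4}<1/20$.

In either case a trial treats the pair incorrectly with probability at most $3/20$. The majority is then incorrect with probability at most $e^{-\lambda}$. A union bound over pairs completes the proof. □

### A.7 Proof of Theorem 5.5

**Size and cost.** Put $\ell=\log_2n+1\le\lambda/2$. Each success at least halves $X$. When $w>|X|/2$, we have $J=0$ and every player survives. Hence there are at most $\ell$ successes, at most $\ell$ doublings, and at most $\lambda^2$ attempts.

A successful attempt has $J+1\le\ell$ levels. Each level adds at most $\ell$ to the depth and contributes three matchings. The final tree therefore has depth at most $\ell^2+1\le\lambda^2$, and at most $3\ell^2+\ell\le\lambda^2$ matchings.

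In every round, $q_l\le1/2$ and $q_l\theta_l^2=\eta^2w/|X|$. This product lies in $[e^{-\lambda/4},1/5]$. By Theorem 5.4, a round costs $O(\lambda^7|X|/\eta^2)=O(\lambda^{13}n)$ evaluations. The total is $O(\lambda^{16}n)$.

**An invariant.** Fix an attempt and condition on everything before it. Call a round *regular* if its graph satisfies the conclusion of Theorem 5.4 and all its radii are less than $\lambda/p$.

We claim that if rounds $0,\dots,l-1$ are regular, there is a game $V_l$ such that, for all $i,j$ in a common cell of $\mathcal P_l$,

$$\|U-V_l\|\le l\sqrt{2\lambda w},\qquad d_{V_l}(i,j)^2\le2^{-l},\qquad\max|V_l-V_l\circ(ij)|\le1.\tag{6}$$

The algorithm never evaluates $V_l$.

Take $V_0=U$. Assume (6), and let $W$ be the view of round $l$. The map $g\mapsto(\mathbb E\operatorname{Var}(g\mid W))^{1/2}$ is a seminorm bounded by $\|g\|$. Applying Lemma 5.2(4) to $V_l$ gives

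$$(\mathbb E\operatorname{Var}(U\mid W))^{1/2}\le\|U-V_l\|+\sqrt{\lambda w+1}\le(l+1)\sqrt{2\lambda w}.\tag{7}$$

So $v=2\lambda^3w$ is a valid variance bound, and round $l$ is regular except with probability $(n^2+n)e^{-\lambda}$.

Put $V_{l+1}(S)=\mathbb E[F_U(W)\mid S]$. Jensen's inequality and (7) give the first part of (6) for $l+1$. Since $\mathcal P_{l+1}$ refines $\mathcal P_l$, Lemma 5.2(1) gives the third part.

For the second part, let $i,j$ lie in one ball of a regular round. They are joined by a simple path with at most $2\lambda/p=64\lambda^3$ edges, each with $b_U\le30\theta_l$. The transposition $(ij)$ is a product of the transpositions along this path, each used at most twice. The law of $W$ is invariant under all of them, so the triangle inequality gives

$$d_{V_{l+1}}(i,j)\le b_U(i,j)\le2\cdot64\lambda^3\cdot30\,\theta_l=0.64\cdot2^{-l/2}\le2^{-(l+1)/2}.$$

This proves the claim. The whole attempt is regular except with probability $\lambda(n^2+n)e^{-\lambda}$.

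**Noise.** Consider a regular successful attempt. For $l<J$, at most $w2^l$ cells of $\mathcal P_{l+1}$ contain survivors. Also $|X|<2w2^J$. So for every $l\le J$ there are at most $2w2^l$ level-$l$ edges, each inside a cell of $\mathcal P_l$. By (5) and (6), a matching at that level has noise at most

$$8\lambda^3w+2w\le9\lambda^3w.$$

The value of $w$ never decreases, and a single edge has noise at most 1. The bound thus holds for all matchings with the final $w$.

**Success probability.** Write $K=K(U)$. Choose a decomposition $U=f+g$ with $\kappa(f)+\|g\|^2\le K$. We show that an attempt with

$$w\ge w_*:=2^{10}\lambda^2K/\eta^2$$

succeeds with probability at least $1/2$.

Call player $i$ *exceptional in round $l$* if $\mathbb E(G_i^g)^2>q_l\theta_l^2/32$, where the expectation is over the view of that round. This property is determined before the round starts. By Lemma 5.2(3), the number of exceptional players in a round is at most

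$$\frac{32K|X|}{\eta^2w}\le\frac{|X|}{32\lambda^2}.$$

For non-exceptional $i,j$ in one cell, Lemma 5.2(2) gives

$$b_g(i,j)^2\le\frac4{q_l}\big(\mathbb E(G^g_i)^2+\mathbb E(G^g_j)^2\big)\le\frac{\theta_l^2}4.$$

The blurred distance is a seminorm in the game, so Lemma 5.2(1) yields

$$b_U(i,j)\le d_f(i,j)+\theta_l/2.\tag{8}$$

Next, ball carving splits a given clique with probability at most $p$. Indeed, consider a step at which the clique is untouched, and let $r$ be its distance from the chosen center. The ball meets the clique only if $R\ge r$, and contains it if $R\ge r+1$. Given that the ball meets the clique, it therefore splits it with probability at most $p$. Summing over the possible first steps at which a ball meets the clique gives the bound.

Fix $l<J$, and partition $X$ into groups of $d_f$-diameter at most $\theta_l/2$. The number of groups needed is at most

$$1+4K2^l/\eta^2\le w2^l.$$

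Follow one group through rounds $0,\dots,l$, discarding its members when they become exceptional. Suppose its remaining members share a cell at the start of a round. The thresholds decrease, so by (8) these members form a clique whenever the graph is correct. They then stay together except with probability $p$.

Hence the probability that the attempt is regular and the remaining members are ever split is at most $\lambda p$. The remaining members of the unsplit groups occupy at most $w2^l$ cells of $\mathcal P_{l+1}$. The $w2^l$ largest cells contain at least as many players. Counting only regular attempts, the expected number of players outside these largest cells is therefore at most

$$\lambda\cdot\frac{|X|}{32\lambda^2}+\lambda p|X|=\frac{|X|}{16\lambda}.$$

Sum over $l$ and apply Markov's inequality. The attempt is regular and unsuccessful with probability at most $1/8$. Adding the probability that it is irregular gives failure probability at most $1/2$.

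**Conclusion.** Once $w\ge w_*$, a run of $\lambda$ attempts fails with probability at most $2^{-\lambda}$. There are at most $\lambda$ runs. So all attempts are regular and the final $w$ is at most $2w_*=O(\lambda^8K)$, except with probability

$$\lambda^3(n^2+n)e^{-\lambda}+\lambda2^{-\lambda}\le\delta/2.\qquad\square$$

### A.8 Proof of Theorem 6.1

On the event of Theorem 5.5, apply Theorem 4.4 with fresh samples, $D=L=\lambda^2$ and $v=O(\lambda^{11}K(U))$. Since $H\le\lambda$, this takes $O(\lambda^{20}K(U)/\varepsilon^2)$ evaluations. Learning takes $O(\lambda^{16}n)$. The failure probability is at most $\delta/2+ne^{-\lambda}\le\delta$.

Each evaluation is drawn and processed with $\tilde O(n)$ operations. The pair tests examine $\tilde O(n)$ views in total, with $O(n^2)$ comparisons per view. Carving and building the trees fit within the same bound. □

## B Proofs of the Lower Bounds

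### B.1 Averaging from Linear Measurements

Let $a^1,\dots,a^T\in\mathbb R^s$ be unknown vectors with mean $\bar a$. A *measurement* chooses an index $t$ and a vector $x$, and returns $\langle x,a^t\rangle$.

**Lemma B.1.**

1. *Let $a^t=\gamma(h+\xi^t)$, where $h,\xi^1,\dots,\xi^T$ are independent standard Gaussian vectors. After $m$ adaptive measurements, the transcript determines a matrix $Q\succeq0$ with $\operatorname{tr}Q\le m$ and the following property. For every unit vector $u$, the variable $\langle u,\bar a\rangle$ is conditionally Gaussian with variance at least*
$$\gamma^2\,\frac{(1-u^\top Qu/T)^2}{1+u^\top Qu}.$$
2. *Suppose that, for all inputs in $[-1,1]^s$, an algorithm with $m$ measurements estimates $\bar a$ to maximum error $\beta$ with probability at least $2/3$. Then*
$$m\ge s\,\min\Big\{\frac T2,\ \frac1{50\beta^2\ln(20sT)}-1\Big\}.$$

*Proof.* Fix the algorithm's seed. Each measurement is determined by the earlier answers. Conditioning on the transcript therefore conditions the standard Gaussian vector $(h,\xi^1,\dots,\xi^T)$ on the observed linear equations.

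Let $P_t$ project onto the span of the vectors used to measure $a^t$, and put $Q=\sum_tP_t$. The direction $(u,-P_1u,\dots,-P_Tu)$ changes no answer and has squared length $1+u^\top Qu$. A step along it changes $\langle u,\bar a\rangle$ by $\gamma(1-u^\top Qu/T)$. This proves part 1.

For part 2, take $\gamma^{-2}=4\ln(20sT)$. All entries then lie in $[-1,1]$ with probability at least $0.9$, so the algorithm succeeds with probability at least $0.6$.

Suppose $m\le sT/2$. For every transcript, some coordinate has $Q_{ll}\le m/s$. Its conditional variance is at least $\gamma^2/(4(1+m/s))$. The Gaussian density bound limits the success probability to $2\beta\sqrt{1+m/s}/\gamma$. Hence $1+m/s\ge0.09\,\gamma^2/\beta^2$, which gives the claim. □

### B.2 Proof of Theorem 6.2

Write $L=\ln n$. An algorithm that solves the class estimates every $\Delta_{ij}$ to within $2\varepsilon$.

**The term $n$.** For $a\in[-1,1]^{n-1}$, let $U(S)=\frac12\sum_{i\in S\setminus\{n\}}a_i$. This game is swap-bounded, and $K(U)\le2$ by Proposition 4.2(4). Each evaluation is a measurement, and $\Delta_{in}=a_i/2$. Lemma B.1(2), with $T=1$ and $\beta=4\varepsilon$, gives $m\ge(n-1)/2$ for large $n$.

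**The term $K/\varepsilon^2$.** Put

$$s=\min\{\lfloor K\rfloor,\lfloor n/L^6\rfloor\},\qquad b=\lceil2\log_2(1/\varepsilon)\rceil,\qquad T=2^b,\qquad\Lambda=L\sqrt s.$$

Choose $s$ disjoint pairs $(i_l,j_l)$, and let $u_l(S)=x_{i_l}-x_{j_l}$. From the other players choose $b$ disjoint blocks, each with two halves of size $\lfloor n/(4b)\rfloor$. Let $y_k(S)$ be the number of members of $S$ in the first half of block $k$, minus the number in its second half.

Index vectors $a^t\in[-1,1]^s$ by $t\in\{-1,1\}^b$. Define

$$\omega(S)=\min\Big\{1,\ \frac{\min_k|y_k(S)|}\Lambda\Big\},\qquad U(S)=\tfrac12\,\omega(S)\,\mathrm{clip}_\Lambda\big\langle a^{\operatorname{sign}y(S)},u(S)\big\rangle.$$

Here $\mathrm{clip}_\Lambda$ truncates to $[-\Lambda,\Lambda]$, and $U(S)=0$ if some $y_k(S)=0$. One measurement simulates one evaluation.

Inserting a paired player changes $U$ by at most $1/2$. Inserting a block player changes $\omega$ by at most $1/\Lambda$, and preserves the sign vector unless $\omega$ is zero before or after. This also changes $U$ by at most $1/2$. So $U$ is swap-bounded.

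Given $y$ and all $|u_l|$, the signs of the nonzero $u_l$ are independent and uniform. Hence $\|U\|^2\le s/4$. Taking $f=0$ gives $K(U)\le1+s/4\le K$.

Now apply (1) to the pair $(i_l,j_l)$. The coalition there can be drawn by choosing $\pi$ uniformly in $[0,1]$ and including each other player independently with probability $\pi$. Unless clipping is active, the paired sample equals $\omega\,a_l^{\operatorname{sign}y}$. By Hoeffding's inequality, clipping is active with probability at most $2e^{-(L-1)^2/2}\le\varepsilon/2$. Given nonzero values of all $|y_k|$, the sign vector is uniform. Therefore

$$|\Delta_{i_lj_l}-\omega_0\bar a_l|\le\varepsilon,\qquad\text{where }\omega_0=\mathbb E\,\omega.$$

The number $\omega_0$ depends on neither $a$ nor $l$.

For $\pi\in[1/4,3/4]$, each $y_k$ takes any given value with probability $O(\sqrt{b/n})$. So for such $\pi$,

$$\Pr(\omega<1)=O(b\Lambda\sqrt{b/n})=O_c(L^{-1/2}).$$

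Thus $\omega_0\ge1/4$ for large $n$, and the algorithm estimates $\bar a$ to within $12\varepsilon$.

We have $T\ge\varepsilon^{-2}\ge L^2$ and $\ln(20sT)=O_c(L)$. Lemma B.1(2) gives

$$m=\Omega_c\!\left(\frac s{\varepsilon^2L}\right)=\Omega_c\!\left(\frac K{\varepsilon^2L^7}\right).\qquad\square$$

### B.3 Proof of Theorem 6.3

Choose $r\le1$ such that $s=\mathrm{cov}_\varrho(r)-1$ satisfies $r^2s\ge\kappa(\varrho)/2$. A maximal set with pairwise distances greater than $r/2$ has at least $s+1$ points, because the balls of radius $r/2$ around its points cover $\mathcal N$. Take such points $z_0,\dots,z_s$.

For $1\le l\le s$, put $\psi_l(i)=\max\{0,\ r/4-\varrho(i,z_l)\}$. These functions are 1-Lipschitz and have disjoint supports. If $i$ and $j$ lie in the supports of $\psi_l$ and $\psi_{l'}$ with $l\ne l'$, then

$$\psi_l(i)+\psi_{l'}(j)=r/2-\varrho(i,z_l)-\varrho(j,z_{l'})\le\varrho(i,j).$$

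Hence every combination of the $\psi_l$ with coefficients in $[-1,1]$ is 1-Lipschitz.

Given $a^1,\dots,a^{n-1}\in[-1,1]^s$, put $U(\emptyset)=U(\mathcal N)=0$ and otherwise

$$U(S)=\sum_{i\in S}\sum_{l=1}^sa_l^{|S|}\psi_l(i).$$

Then $U\in\mathcal G(\varrho)$, each evaluation is a measurement, and (1) gives $\Delta_{z_lz_0}=r\bar a_l/4$.

Apply Lemma B.1(2) with $T=n-1$ and $\beta=8\varepsilon/r$. Since $\varepsilon^{-2}\le n$, the second term of the minimum is the smaller. Thus

$$m\ge\frac{sr^2}{3200\,\varepsilon^2\ln(20n^2)}-s\ge\frac{\kappa(\varrho)}{6400\,\varepsilon^2\ln(20n^2)}-n.\qquad\square$$

### B.4 Proof of Theorem 6.4

Put $U(\emptyset)=U(\mathcal N)=0$ and otherwise $U(S)=\sum_{i\in S}a_i^{|S|}$. Choose

$$a_i^k=(h_i+e_kz_i)/4,$$

where all $h_i,z_i,e_k$ are independent uniform signs. Every resulting game is swap-bounded. Players with equal $(h_i,z_i)$ are interchangeable, so $K(U)\le4$.

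Fix the estimator's seed. Its error is linear in the array $(a_i^k)$, so its mean squared error depends only on the second moments of that array. These moments equal those of the Gaussian array in Lemma B.1(1), with $s=n$, $T=n-1$ and $\gamma=1/4$. We may therefore compute the error under the Gaussian law.

Take $\lfloor n/2\rfloor\ge2n/5$ disjoint pairs $(i,j)$. For each pair, let $u$ be the unit vector with entries $1/\sqrt2$ at $i$ and $-1/\sqrt2$ at $j$. These vectors are orthonormal, and $\langle u,SV\rangle=\langle u,\bar a\rangle$ by (1).

Since $\operatorname{tr}Q\le m$, at least $n/5$ of them satisfy $u^\top Qu\le5m/n\le T/2$. By Lemma B.1(1), each of these directions contributes at least $1/(64(1+5m/n))$ to the expected squared error. The total is at least $n/(320(1+5m/n))$.

This holds for every seed. Averaging over seeds shows that some choice of the signs has at least this error. □
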